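# A Short Proof for Privately Achieving Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that a differentially private first-order algorithm can output an $\alpha$-second-order stationary point of a non-convex population risk with $\alpha=\tilde O\big(n^{-1/3}+(\sqrt d/(n\epsilon))^{2/5}\big)$, the main guarantee of Tao et al. (2025a). Earlier analyses handle saddle points by coupling two noisy trajectories. We instead run the noisy iteration on one fixed batch and at a very small scale. The iterate is then Gaussian up to a negligible error, and two variance computations replace the escape analysis. A dyadic gradient estimator and Taylor's inequality complete the proof. The same argument yields the better known exponent $1/2$ in place of $2/5$ and covers distributed learning with heterogeneous data.

## 1 Introduction

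A model trained on sensitive records should fit the underlying distribution while revealing little about any one record. For non-convex losses, a small gradient is weak evidence of a good fit, since it also occurs at saddle points. One therefore asks for a second-order stationary point (SOSP), computed under differential privacy (DP).

The main result of Tao et al. (2025a, Theorem 2) is an $(\epsilon,\delta)$-DP algorithm that uses only gradients on $n$ samples and, without a separate selection stage, outputs an $\alpha$-SOSP with high probability, where

$$\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/5}\Big).\tag{1}$$

Liu & Talwar (2025) obtained the exponent $1/2$ using Hessian estimates. Xu et al. (2026) state that exponent for a first-order method in the minimax setting. Our aim is a simpler proof.

**Our Contributions.**

**1. Saddle Points Without Coupling:** We keep two ideas of Tao et al.: the privacy noise is the only perturbation, and an iterate that fails to drift certifies an SOSP. Making their test linear reduces its analysis to the covariance of a Gaussian vector (Lemma 1).

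**2. A Short Derivation of the Error Rate:** We prove (1), and indeed the exponent $1/2$, under the same assumptions and with the same access to the loss (Theorem 2). The algorithm is a modification of theirs, as discussed in Section 3. The only imported results are standard concentration bounds and the Gaussian mechanism.

**3. The Distributed Case:** Rescaling two batch sizes gives their distributed guarantee as well (Theorem 3).

The appendices contain related work and credits, the imported facts, and all proofs.

## 2 Preliminaries

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms. The symbol $\tilde O$ suppresses logarithmic factors. As in (1), it also suppresses $G,M,\rho,U$ when they are not displayed.

**Stochastic Optimization** The data are $n$ i.i.d. records from a distribution $\mathcal D$. Put $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ for $x\in\mathbb R^d$, and let $f(x;Z)$ be the average loss on a batch $Z$.

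**Assumption 1.** For every $z$, the function $f(\cdot;z)$, its gradient and its Hessian are Lipschitz with constants $G$, $M$ and $\rho$, respectively.

**Assumption 2.** The public starting point satisfies $F(x_0)-\inf F\le U$.

Tao et al. require the latter bound at every point. By Assumption 1, the first two derivatives commute with expectation, and $F$ has the same three Lipschitz constants.

**Definition 1** ($\alpha$-SOSP)**.** Put $\gamma=\sqrt{\rho\alpha}$. A point $x$ is an $\alpha$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\gamma I$.

Like Tao et al., we work in the range $\gamma\le M$.

**Distributed Learning** Each of $m$ clients holds $n$ records from its own distribution $\mathcal D_j$, and all records are independent. The objective $F$ is the average of the $m$ population risks.

**Differential Privacy** We take $\epsilon,\delta\in(0,1)$, the range of the Gaussian mechanism used by Tao et al., and put $c=\sqrt{2\log(e/\delta)}/\epsilon$.

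**Definition 2** (Dwork et al., 2006)**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ in one record.

**Definition 3.** A protocol is $(\epsilon,\delta)$-inter-client record-level DP (ICRL-DP) if each client's messages are jointly $(\epsilon,\delta)$-DP in its own data, for any fixed data of the other clients.

## 3 Gaps and Limitations in Existing Proofs

**Sources of Complexity** Tao et al. couple two runs, split their difference into three terms, and control these by an induction with martingale inequalities. They then amplify a constant escape probability by restarts and convert displacement into decrease of $F$. Finally, they count the refreshes of their gradient estimator and tune its threshold $\kappa$.

The proof closest to ours is that of Liu & Talwar (2025), who freeze a Hessian estimate during each escape. They still use a coupling and the conversion of displacement into decrease. They also need four oracles, the tree mechanism and adaptive batch sizes, and their main algorithm returns a list containing an SOSP.

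The proof below has no coupling, martingale analysis, restart, refresh threshold or selection step.

**Scope of the Statement** We prove the privacy and accuracy guarantee of Tao et al. for a modified algorithm, and make no claim about their original pseudocode. Its printed parameters do not certify (1) in every regime. In their notation, the certified accuracy dominates the noise level of their Lemma 7, so $\alpha^2\gtrsim d\kappa/(b_2\epsilon)^2$. They choose $b_2\lesssim n\alpha^{5/2}$ and $\kappa\gtrsim n^{-1/2}$. For $d=n^{1/3}$ and constant $\epsilon$, this forces $\alpha\gtrsim n^{-13/42}$, whereas (1) is $\tilde O(n^{-1/3})$. Theorem 2 covers this regime too.

## 4 Descent with a Gaussian Drift Test

### 4.1 Our Approach: Test Locally, Then Move

Fix a target accuracy $\alpha$ and set

$$\chi=\frac{\alpha}{96},\qquad R=\frac{\gamma}{4\rho},\qquad N=\Big\lceil\frac M\gamma\Big\rceil,\qquad h=\frac RN .$$

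Then $\alpha/8\le Mh\le\alpha/4$. Let $T=2^p$ be the least power of two exceeding $\max\{U/(\chi h),\,G/\alpha,\,N\}$.

Algorithm 1 walks in steps of length $h$, guided by estimates $g_t$ of $\nabla F(x_t)$. When the estimate is small, it tests for negative curvature. Consecutive tests are at least $N$ steps apart, so there are at most $K=\lceil T/N\rceil\le 2T/N$ of them.

---

**Algorithm 1: Descent with a Drift Test**

1. Set $t\leftarrow0$ and obtain $g_0$.
2. While $t<T$:
   - If $\|g_t\|>\alpha/2$, set $w\leftarrow-g_t/\|g_t\|$ and $k\leftarrow1$.
   - Otherwise, run Algorithm 2 at $x_t$. If it returns $\bot$, **return** $x_t$. If it returns $w$, choose the sign of $w$ so that $\langle g_t,w\rangle\le0$, and set $k\leftarrow N$.
   - Repeat $k$ times: set $x_{t+1}\leftarrow x_t+hw$ and $t\leftarrow t+1$, then obtain $g_t$ if $t<T$.
3. **Return** $x_0$.

---

The test at $x$ receives a map $q$ that approximates multiplication by an empirical Hessian at $x$. Section 5 builds $q$ from gradients. For a failure probability $\omega\in(0,1)$ and a large absolute constant $C$, set

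$$\beta=\Big(\frac{\omega}{CdT}\Big)^2,\qquad \iota=6\sqrt{\log\frac{2d}\beta},\qquad \eta=\frac1{2M},$$

$$r=\frac{\sqrt{\gamma M}}{4\iota\sqrt d},\qquad L=1+6N\Big\lceil\log_2\frac2{\beta\eta r}\Big\rceil .$$

Since $1\le 1/(\eta r)\le8\iota\sqrt{dN}$, we have $L=O(N\log(dT/\beta))$.

---

**Algorithm 2: Gaussian Drift Test**

1. Set $y_0\leftarrow0$ and draw independent $\xi_1,\dots,\xi_L\sim\mathcal N(0,r^2I)$.
2. For $k=1,\dots,L$:
   - Set $y_k\leftarrow y_{k-1}-\eta\big(q(y_{k-1})+\xi_k+\tfrac\gamma2y_{k-1}\big)$.
   - If $\|y_k\|>1$, **return** $w=y_k/\|y_k\|$.
3. **Return** $\bot$.

---

### 4.2 Error Rate Analysis for Algorithm 1

The test is noisy gradient descent on a shifted quadratic. Along a direction of curvature $\mu>0$, the variance stays below $\eta r^2/\mu$, so that direction contributes at most $\eta r^2$ to the expected quadratic form. Along a direction of negative curvature, the variance grows exponentially. These two observations give the two parts of the next lemma, proved in Appendix C.1.

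**Lemma 1** (Drift Test)**.** Let $\hat H$ be symmetric with $\|\hat H\|\le M$. Let $q$ be a fixed map with $\|q(y)-\hat Hy\|\le\beta r/(2L)$ whenever $\|y\|\le1$. With probability at least $1-(L+1)\beta$, both of the following hold.

(a) If Algorithm 2 returns a vector $w$, then $w^\top\hat Hw\le-3\gamma/8$.

(b) If it returns $\bot$, then $\lambda_{\min}(\hat H)\ge-7\gamma/8$.

Call a test at $x$ *correct* if either it returns $w$ with $w^\top\nabla^2F(x)w\le-\gamma/4$, or it returns $\bot$ and $\nabla^2F(x)\succeq-\gamma I$. The outer loop then has a deterministic analysis, given in Appendix C.2.

**Theorem 1.** Under Assumptions 1 and 2, suppose that every test is correct and every estimate satisfies $\|g_t-\nabla F(x_t)\|\le\chi$. Then Algorithm 1 returns an $\alpha$-SOSP.

## 5 Error Rate for SOSP under Differential Privacy

For $0<t<T$, let $\ell(t)$ be the largest power of two dividing $t$, and let $\ell(0)=T$. Put

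$$\theta=\frac{\chi}{2(p+1)\iota},\qquad b=\Big\lceil\frac{2G\alpha}{\theta^2}+\frac{2c\alpha\sqrt d}{\theta}\Big\rceil,\qquad B=\Big\lceil(8\iota N)^2+\frac{2cM\sqrt L}{r}\Big\rceil .\tag{2}$$

Before the run, reserve disjoint blocks of records: $S_0,\dots,S_{T-1}$ with $|S_t|=b\,\ell(t)$, and $Z_1,\dots,Z_K$ of size $B$ each.

**Gradient Estimates** We use a single-tree form of the estimator of Arora et al. (2023). Let $\phi_0(z)=\nabla f(x_0;z)$, and let $\phi_t(z)=\nabla f(x_t;z)-\nabla f(x_{t-\ell(t)};z)$ for $t>0$. With fresh noise at each $t$, define

$$u_t=\frac1{|S_t|}\sum_{z\in S_t}\phi_t(z)+\mathcal N\Big(0,\Big(\frac{2c\alpha}b\Big)^2I\Big),\qquad g_0=u_0,\qquad g_t=g_{t-\ell(t)}+u_t .\tag{3}$$

**Test Queries** The $i$-th test, run at a point $x$, uses

$$q(y)=\frac{\nabla f(x+\tau y;Z_i)-\nabla f(x;Z_i)}{\tau},\qquad \tau=\frac{\beta r}{\rho L}.\tag{4}$$

**Lemma 2** (Gradient Estimation Error)**.** Given any history, $u_t$ is $(\epsilon,\delta)$-DP in $S_t$. With probability at least $1-2T\beta$, every estimate satisfies $\|g_t-\nabla F(x_t)\|\le\chi$.

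**Theorem 2.** Let Assumptions 1 and 2 hold, let $\epsilon,\delta,\omega\in(0,1)$, and let $0<\alpha\le M^2/\rho$. Algorithm 1 with (3) and (4) is $(\epsilon,\delta)$-DP and returns an $\alpha$-SOSP with probability at least $1-\omega$. The number of records it needs is

$$\tilde O\Big(\Big(\frac{UM}{\alpha^2}+\frac G\alpha+\frac M\gamma\Big)\Big(\frac G\alpha+\frac M\gamma+\frac{\sqrt d}\epsilon\Big)\Big).\tag{5}$$

In particular, $n$ records suffice for

$$\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{1/2}\Big),$$

and hence for (1).

Appendix D contains both proofs.

**Remark 1.** The algorithm makes at most $T+KL=\tilde O(\alpha^{-2})$ noisy queries, compared with $\tilde O(\alpha^{-5/2})$ in Tao et al. A test reads its block up to $L$ times, so the number of gradient evaluations is

$$\tilde O(bT+KBL)=\tilde O\big(\alpha^{-3}+\alpha^{-5/2}\sqrt d/\epsilon\big).$$

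At the accuracy (1) this is $\tilde O(n)$, as for their method.

## 6 Application to Distributed Learning

Each client reserves its own blocks, with (2) replaced by

$$b=\Big\lceil\frac{2G\alpha}{m\theta^2}+\frac{2c\alpha\sqrt d}{\sqrt m\,\theta}\Big\rceil,\qquad B=\Big\lceil\frac{(8\iota N)^2}m+\frac{2cM\sqrt L}{\sqrt m\,r}\Big\rceil .\tag{6}$$

For a gradient estimate, each client sends its own $u_t$ from (3). In a test step, it sends its own $q(y_{k-1})$ from (4) plus fresh $\mathcal N(0,mr^2I)$ noise. The server runs Algorithms 1 and 2, using the averaged messages as $u_t$ and as $q(y_{k-1})+\xi_k$.

**Theorem 3.** Under Assumptions 1 and 2, and for arbitrary distributions $\mathcal D_1,\dots,\mathcal D_m$, this protocol is $(\epsilon,\delta)$-ICRL-DP. With probability at least $1-\omega$, it returns an $\alpha$-SOSP with

$$\alpha=\tilde O\Big(\frac1{(mn)^{1/3}}+\Big(\frac{\sqrt d}{\sqrt m\,n\epsilon}\Big)^{1/2}+\frac1{\sqrt n}\Big).$$

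See Appendix E for the proof.

**Remark 2.** The last term comes only from rounding batch sizes up to integers. Theorem 3 of Tao et al. (2025a) uses batches of size $b_2=O(n\alpha^{5/2})$, which contain a record only if $\alpha=\Omega(n^{-2/5})$. The rounding term is therefore absorbed wherever their algorithm is defined, and their distributed rate follows.

## A Related Work

**Private Stochastic Optimization** Estimator (3) is the tree-based private SPIDER of Arora et al. (2023), which builds on Fang et al. (2018), Asi et al. (2021) and Bassily et al. (2021). We index it as in Fenwick (1994). Our only change is to use one tree for the whole run, which is possible because gradient differences never exceed $2G$. Chen et al. (2026) use tree estimators for non-private SOSP.

**Finding Second-Order Stationary Points** The coupling method goes back to Jin et al. (2017). Ganesh et al. (2023) studied private SOSP of the population risk, and Tao et al. identified a gap in that escape analysis.

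Our outer loop follows Fang et al. (2018), who also cut a negative-curvature move into short steps. Gao & Wright (2023) alternate gradient and curvature steps privately for the empirical risk.

Extracting curvature from gradient differences is due to Xu et al. (2018) and Allen-Zhu & Li (2018); see also Zhang & Li (2021). Allen-Zhu & Li already use a spectral shift and stop on leaving a ball. Displacement criteria appear in Yin et al. (2019) and Tao et al., and iterating a frozen Hessian under privacy noise is due to Liu & Talwar (2025).

Algorithm 2 is an unnormalized relative of the noisy power method of Hardt & Price (2014). Ene & Nguyen (2026) give a gap-free analysis of the normalized method using a logarithmic potential and a stopped martingale; see also Gu et al. (2026). What we add is the direct Gaussian analysis in Lemma 1 and the short overall proof that it allows.

**Distributed Learning** The private SOSP problem with heterogeneous clients was introduced by Tao et al. (2025a). A revised version of that manuscript appeared as Tao et al. (2025b). Our references to their statements follow the manuscript.

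## B Useful Facts

### B.1 Probability Tools

**Fact 1.** With $\iota=6\sqrt{\log(2d/\beta)}$, each of the following holds with probability at least $1-\beta$.

(i) If $X_1,\dots,X_k$ are independent vectors in $\mathbb R^d$, or independent symmetric $d\times d$ matrices, with $\|X_i\|\le\Delta$, then $\big\|\frac1k\sum_i(X_i-\mathbb EX_i)\big\|\le\iota\Delta/\sqrt k$.

(ii) A centered Gaussian vector in $\mathbb R^d$ with covariance $\preceq\sigma^2I$ has norm at most $\iota\sigma\sqrt d$.

These follow from three standard tail bounds. For vectors, McDiarmid's inequality gives tail probability $e^{-s^2/2}$ beyond $(1+s)\Delta/\sqrt k$. For matrices, Tropp (2012, Theorem 1.3) gives $2de^{-s^2/32}$ beyond $s\Delta/\sqrt k$. Gaussian concentration gives $e^{-s^2/2}$ beyond $\sigma(\sqrt d+s)$.

### B.2 Privacy Preliminaries

**Fact 2** (Gaussian mechanism; Bun & Steinke, 2016)**.** Suppose at most $k$ adaptively chosen queries, each of $\ell_2$-sensitivity at most $\Delta$, are answered with independent $\mathcal N(0,\sigma^2I)$ noise. If $\sigma\ge c\Delta\sqrt k$, the answers are jointly $(\epsilon,\delta)$-DP.

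Their bound is $(\lambda+2\sqrt{\lambda\log(1/\delta)},\delta)$-DP with $\lambda=k\Delta^2/(2\sigma^2)$. Writing $s=1/\log(e/\delta)$, the first entry is at most $\epsilon(s/4+\sqrt{1-s})\le\epsilon$.

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

Put $J=\hat H+\frac\gamma2I$ and $A=I-\eta J$. Since $\gamma\le M$, we have $\eta J\preceq I$. For every step $k$ that is executed, unrolling the recursion gives

$$y_k=Y_k-\eta\sum_{i=1}^kA^{k-i}e_i,\qquad Y_k:=-\eta\sum_{i=1}^kA^{k-i}\xi_i,\tag{7}$$

where $e_i=q(y_{i-1})-\hat Hy_{i-1}$ has norm at most $\beta r/(2L)$. The vectors $Y_1,\dots,Y_L$ are defined whether or not the test stops, and each is a centered Gaussian.

**(a)** Let $P$ be the square root of the positive part of $J$, so that $y^\top Jy\le\|Py\|^2$ for all $y$. The covariance of $PY_k$ is diagonal in an eigenbasis of $J$. Its entry at an eigenvalue $\mu\le0$ is zero, and its entry at $\mu>0$ is

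$$\mu\eta^2r^2\sum_{i=0}^{k-1}(1-\eta\mu)^{2i}\le\frac{\mu\eta^2r^2}{\eta\mu}=\eta r^2 .$$

By Fact 1(ii), with probability at least $1-L\beta$ we have $\|PY_k\|\le\iota r\sqrt{\eta d}$ for all $k\le L$.

The nonzero eigenvalues of $PA^j$ are $\sqrt\mu\,(1-\eta\mu)^j\le\eta^{-1/2}$. Hence the errors $e_i$ in (7) add at most $r\sqrt\eta$ to $\|Py_k\|$, and

$$y_k^\top Jy_k\le\|Py_k\|^2\le4\iota^2r^2\eta d=\gamma/8 .$$

If $\|y_k\|>1$, then $w=y_k/\|y_k\|$ satisfies $w^\top Jw\le\gamma/8$, that is, $w^\top\hat Hw\le-3\gamma/8$.

**(b)** Suppose $\lambda_{\min}(\hat H)<-7\gamma/8$. Then $Av=av$ for a unit vector $v$ and some

$$a\ge1+\frac{3\gamma}{16M}\ge1+\frac1{6N}.$$

Thus $a^{6N}\ge2$, and the choice of $L$ gives $s:=\eta ra^{L-1}\ge2/\beta$. If the test returns $\bot$, then $\|y_L\|\le1$, so (7) yields

$$|\langle v,Y_L\rangle|\le1+\eta La^{L-1}\frac{\beta r}{2L}=1+\frac{\beta s}2\le\beta s .$$

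But $\langle v,Y_L\rangle$ is Gaussian, and the term $i=1$ alone gives it standard deviation at least $s$. Its density is therefore at most $1/(s\sqrt{2\pi})$, and the displayed event has probability at most $\beta$. $\square$

### C.2 Proof of Theorem 1

A gradient move has length $h$. By smoothness and $Mh\le\alpha/4$,

$$F(x_t+hw)-F(x_t)\le h\Big(-\frac\alpha2+\chi+\frac{Mh}2\Big)\le-\chi h .$$

A curvature move has length $R=Nh$, and the choice of sign gives $\langle\nabla F(x_t),w\rangle\le\chi$. By Taylor's inequality,

$$F(x_t+Rw)-F(x_t)\le R\Big(\chi-\frac{\gamma R}8+\frac{\rho R^2}6\Big)=R(\chi-3\chi+\chi)=-\chi Nh .$$

So $F(x_t)\le F(x_0)-\chi ht$ after each completed move. Since $\chi hT>U$, the loop cannot end with $t\ge T$. The algorithm therefore returns a point $x_t$ at which the test gave $\bot$. There, $\nabla^2F(x_t)\succeq-\gamma I$ and $\|\nabla F(x_t)\|\le\alpha/2+\chi\le\alpha$. $\square$

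## D Omitted Proofs in Section 5

Each block is used in at most one estimate or test. Conditionally on the history before that use, the iterates so far are fixed and the block is still an i.i.d. sample. We apply Fact 1 under this conditioning.

### D.1 Proof of Lemma 2

Every step has length $h\le\alpha/M$, and $G\le\alpha T$. Hence, for every history and every $t$ and $z$,

$$\|\phi_t(z)\|\le\min\{2G,\ \alpha\ell(t)\}\le\sqrt{2G\alpha\ell(t)} .$$

As $|S_t|=b\,\ell(t)$, the average in (3) has sensitivity at most $2\alpha/b$. Fact 2 gives the privacy claim.

By Fact 1 and (2), with probability at least $1-2\beta$,

$$\|u_t-\mathbb E_z\phi_t(z)\|\le\iota\sqrt{\frac{2G\alpha}b}+\iota\,\frac{2c\alpha\sqrt d}b\le2\iota\theta=\frac\chi{p+1}.$$

Take a union bound over $t<T$. The map $t\mapsto t-\ell(t)$ clears one binary digit, so $g_t$ is a sum of at most $p+1$ of the vectors $u_i$. The corresponding means $\mathbb E_z\phi_i(z)$ telescope to $\nabla F(x_t)$. The triangle inequality finishes the proof. $\square$

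### D.2 Proof of Theorem 2

**Privacy.** A test queries (4) only at $\|y\|\le1$, where each record's difference quotient has norm at most $M$. It thus makes at most $L$ queries of sensitivity $2M/B$. By (2), $r\ge c\sqrt L\cdot2M/B$, so Fact 2 makes the test $(\epsilon,\delta)$-DP in its block. Lemma 2 gives the same for each $u_t$.

Now change one record. It lies in at most one block. The transcript before that block is used has the same law under both datasets. Given that transcript, the use of the block is $(\epsilon,\delta)$-DP, and everything later is post-processing with unchanged records. Averaging over the earlier transcript proves $(\epsilon,\delta)$-DP.

**Accuracy.** Consider the $i$-th test, at a point $x$, and put $\hat H=\nabla^2f(x;Z_i)$. By Fact 1(i), with probability at least $1-\beta$,

$$\|\hat H-\nabla^2F(x)\|\le\iota M/\sqrt B\le\gamma/8 .$$

Also $\|\hat H\|\le M$, and the Lipschitz Hessian gives $\|q(y)-\hat Hy\|\le\rho\tau/2=\beta r/(2L)$ for $\|y\|\le1$. Applying Lemma 1 conditionally on $Z_i$, we find that the test is correct with probability at least $1-(L+2)\beta$.

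Together with Lemma 2, the hypotheses of Theorem 1 fail with probability at most

$$\big(2T+K(L+2)\big)\beta=O\big(T\beta\log(dT/\beta)\big).$$

This is at most $\omega$ when the constant $C$ in $\beta$ is large enough.

**Sample size.** Each of the $p$ values $1,2,\dots,T/2$ of $\ell$ contributes $T/2$ to $\sum_{0<t<T}\ell(t)$. The blocks therefore hold $bT(1+p/2)+KB$ records. We obtain (5) by substituting

$$b=\tilde O\Big(\frac G\alpha+\frac{\sqrt d}\epsilon\Big),\quad B=\tilde O\Big(N^2+\frac{N\sqrt d}\epsilon\Big),\quad K\le\frac{2T}N,\quad T=O\Big(\frac{UM}{\alpha^2}+\frac G\alpha+N\Big).$$

For fixed $G,M,\rho,U$, the bound (5) is $\tilde O(\alpha^{-3}+\alpha^{-2}\sqrt d/\epsilon)$. Solving for $\alpha$ gives the stated rate, which implies (1) when $\sqrt d\le n\epsilon$.

If $\sqrt d>n\epsilon$, or if the resulting $\alpha$ exceeds $M^2/\rho$, both rates are at least of constant order. It then suffices to return $x_0$, because every point is a $\max\{G,M^2/\rho\}$-SOSP. $\square$

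## E Omitted Proofs in Section 6

*Proof of Theorem 3.* Each client's sensitivities are still $2\alpha/b$ and $2M/B$. Its noise levels are $2c\alpha/b$ and $\sqrt m\,r$, and (6) gives $\sqrt m\,r\ge c\sqrt L\cdot2M/B$. The privacy argument of Appendix D.2 thus applies to each client's transcript.

The server's averages involve $mb\,\ell(t)$ or $mB$ independent records, and their means are the corresponding quantities for $F$. Fact 1(i) does not require identical distributions. The averaged noises have standard deviations $2c\alpha/(b\sqrt m)$ and $r$. By (6), the two error bounds of Appendix D become

$$\iota\sqrt{\frac{2G\alpha}{mb}}+\iota\,\frac{2c\alpha\sqrt d}{\sqrt m\,b}\le2\iota\theta,\qquad\frac{\iota M}{\sqrt{mB}}\le\frac\gamma8,$$

and the rest of the accuracy proof is unchanged. Each client needs

$$bT(1+p/2)+KB=\tilde O\Big(\frac1{\alpha^2}\Big(\frac1{m\alpha}+\frac{\sqrt d}{\sqrt m\,\epsilon}+1\Big)\Big)$$

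records. Solving for $\alpha$ as before completes the proof. $\square$
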